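\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\E}[1]{\mathrm{E}[#1]}
\newcommand{\set}[1]{\mathcal{#1}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}
\title{Gambling and R\'enyi Divergence\\ at Break-Even Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a gambler who stakes all her money on a finite horse race with positive winning probabilities and odds, Bleuler, Lapidoth, and Pfister expressed the power-mean utility of nonzero order $\beta < 1$ through two R\'enyi divergences and deduced the optimal bet.
A simpler proof of their theorem is given: once the odds are scaled so that the optimal gambler breaks even, two terms of the formula cancel, and what remains is the definition of the R\'enyi divergence.
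For the same orders, the argument also covers side information, and the theorem yields the optimal partial investment at subfair odds without the Karush--Kuhn--Tucker conditions.
\end{abstract}

\section{Introduction}

A race is run among $m \ge 1$ horses.
The winner $X$ is horse $i$ with probability $p_i > 0$, in which case each unit staked on that horse returns $o_i > 0$ units.
A gambler who splits her entire fortune according to the probability vector $b = (b_1,\ldots,b_m)$ sees it multiplied by $S \triangleq b_X o_X$.
Kelly \cite{Kelly} judged $b$ by $\E{\log S}$, where logarithms are to base two.
Bleuler, Lapidoth, and Pfister \cite{BLP} judged it by
\begin{equation}
U_\beta \triangleq \frac{1}{\beta} \log \E{S^\beta}.
\end{equation}
Their main result \cite[Theorem~1]{BLP}, which is Theorem~\ref{thm:main} below, splits $U_\beta$ for nonzero $\beta < 1$ into a fairness term and two R\'enyi divergences, and it identifies the unique optimal bet.
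(See also the journal version \cite{BLPJournal}.)
It has since been applied to quantum betting tasks \cite{DucuaraSkrzypczyk}, related to finite-horizon gambling \cite{Arcos}, and extended to several lotteries \cite{DHT}.
For fair odds, the optimal payoff also appears in \cite{Soklakov}.

The simplest earlier proof known to us is that of \cite{BLP}, which is already short.
In a chain of seven equalities, it extracts the normalizing sum of the optimal bet from $\E{S^\beta}$, carries it through the logarithm, and converts it into the fairness term and one of the divergences.
We use the same relation between the odds and the optimal bet, but we do not need this chain.
The theorem is unaffected when all odds are multiplied by a common factor, so the normalizing sum may be taken to be one.
The formula then falls apart into two identities, each of which is a single substitution into the definition of the R\'enyi divergence.
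Normalizing by homogeneity is an old device, familiar from the usual proof of H\"older's inequality \cite[Chapter~9]{Steele}; our contribution is to apply it to the odds.

We also reprove the other two theorems of \cite{BLP}.
The one on side information (Theorem~\ref{thm:side}) follows by the same scaling.
The one on partial investment (Theorem~\ref{thm:cash}) is derived in \cite{BLP} from the Karush--Kuhn--Tucker conditions, as are the related results of Ferguson and Gilstein \cite{FergusonGilstein} and of Long \cite[Proposition~3.1]{LongCRRA}.
We obtain it by applying Theorem~\ref{thm:main} to an auxiliary race with fair odds.
This step borrows two ideas: the auxiliary markets of constrained portfolio theory \cite{CvitanicKaratzas}, and the view of cash as a stake on every horse, which Long \cite{LongKelly} used for the logarithmic utility.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:proofs} and the Appendix prove them.
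No proof relies on a result from the references.

\section{Preliminaries}
\label{sec:prelim}

Throughout, all alphabets are finite, $\beta \in (-\infty,0) \cup (0,1)$, and
\begin{equation}
\alpha \triangleq \frac{1}{1-\beta}, \quad \text{so that} \quad (\alpha - 1)(1 - \beta) = \beta.
\label{eq:alpha}
\end{equation}
For probability vectors $u$ and $v$ and a positive order $\rho \ne 1$, the R\'enyi divergence \cite{Renyi} is
\begin{equation}
D_\rho(u\|v) \triangleq \frac{1}{\rho - 1} \log \sum_i u_i^\rho \, v_i^{1-\rho}.
\label{eq:renyi}
\end{equation}
Terms with $u_i = 0$ are omitted, a negative power of zero is $+\infty$, $\log 0 = -\infty$, and $\log \infty = \infty$.
With these conventions, everything below also applies to bets with zero components.
The conditional version introduced in \cite{BLP} is
\begin{multline}
D_\rho(u_{X|Y}\|v_{X|Y}|u_Y) \\
\triangleq \frac{\rho}{\rho - 1} \log \sum_y u(y) \biggl[\sum_x u(x|y)^\rho \, v(x|y)^{1-\rho}\biggr]^{\frac{1}{\rho}}.
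\label{eq:condrenyi}
\end{multline}

The only property of the divergence that we need is its positivity.
This is standard \cite[Theorem~8]{vEH} and is also used in \cite{BLP}; a proof is included for completeness.

\begin{Lemma}
\label{lem:pos}
For probability vectors $u$ and $v$, $D_{1-\beta}(u\|v)$ is zero if $v = u$ and positive otherwise.
\end{Lemma}

\section{Results}
\label{sec:results}

We begin with a gambler who stakes everything.
Write $p \triangleq (p_1,\ldots,p_m)$, and let
\begin{IEEEeqnarray}{rCl"rCl}
c &\triangleq& \biggl[\sum_{i=1}^m \frac{1}{o_i}\biggr]^{-1}, & r_i &\triangleq& \frac{c}{o_i},\label{eq:cr}\\
Z &\triangleq& \sum_{i=1}^m p_i^\alpha \, o_i^{\alpha-1}, & g_i &\triangleq& \frac{p_i^\alpha \, o_i^{\alpha-1}}{Z}.\label{eq:zg}
\end{IEEEeqnarray}
Both $r$ and $g$ are probability vectors.

\begin{Theorem}[{\cite[Theorem~1]{BLP}}]
\label{thm:main}
For every $\beta \in (-\infty,0) \cup (0,1)$ and every probability vector $b$,
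\begin{equation}
U_\beta = \log c + D_\alpha(p\|r) - D_{1-\beta}(g\|b).
\label{eq:main}
\end{equation}
The only probability vector that maximizes $U_\beta$ is $b = g$.
\end{Theorem}

The proof works at odds for which $Z = 1$.
We call these break-even odds, because the largest attainable utility is then zero, which is the utility of $S = 1$.
At such odds, the first two terms on the right of \eqref{eq:main} cancel.

Suppose next that the gambler sees a random variable $Y$ before she bets.
Let $p_{XY}$ be the joint probability mass function (PMF) of $X$ and $Y$, with $p(y) > 0$ for all $y$; here $p(x|y)$ and $p(x)$ may vanish.
The odds $o(x) > 0$ determine $c$ and $r_X$ as in \eqref{eq:cr}.
A conditional PMF $b_{X|Y}$ multiplies her fortune by $\tilde{S} \triangleq b(X|Y) \, o(X)$.
Let
\begin{IEEEeqnarray}{rCl}
Z(y) &\triangleq& \sum_x p(x|y)^\alpha \, o(x)^{\alpha-1},\\
N &\triangleq& \sum_y p(y) \, Z(y)^{1-\beta},\\
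g(x|y) &\triangleq& p(x|y)^\alpha \, o(x)^{\alpha-1} / Z(y),\label{eq:gxy}\\
g(y) &\triangleq& p(y) \, Z(y)^{1-\beta} / N.\label{eq:gy}
\end{IEEEeqnarray}

\begin{Theorem}[{\cite[Theorem~6]{BLP}}]
\label{thm:side}
For every $\beta \in (-\infty,0) \cup (0,1)$ and every conditional PMF $b_{X|Y}$,
\begin{IEEEeqnarray}{rCl}
\frac{1}{\beta} \log \E{\tilde{S}^\beta} &=& \log c + D_\alpha(p_{X|Y}\|r_X|p_Y)\nonumber\\
&& {} - D_{1-\beta}(g_{X|Y} \, g_Y\|b_{X|Y} \, g_Y).\label{eq:side}
\end{IEEEeqnarray}
The only conditional PMF that maximizes \eqref{eq:side} is $b_{X|Y} = g_{X|Y}$.
\end{Theorem}

Finally, return to the race with positive $p_i$ and no side information, and allow the gambler to hold back a fraction $b_0$ as cash.
Her strategy is then a probability vector $b = (b_0,b_1,\ldots,b_m)$, and her fortune is multiplied by $S_0 \triangleq b_0 + b_X o_X$.

\begin{Theorem}[{cf.\ \cite[Theorem~10]{BLP}}]
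\label{thm:cash}
Let $c < 1$ and $\beta \in (-\infty,0) \cup (0,1)$.
There is a $\Gamma > 0$ for which the numbers
\begin{equation}
q_i \triangleq \min\{1/o_i,\, p_i/\Gamma\}
\label{eq:q}
\end{equation}
sum to one.
For such a $\Gamma$, put
\begin{equation}
\gamma_i \triangleq \frac{1}{o_i} \max\bigl\{0,\, (p_i o_i/\Gamma)^\alpha - 1\bigr\}.
\label{eq:gamma}
\end{equation}
Then the following hold:
\begin{enumerate}
\item The maximum of $\frac{1}{\beta} \log \E{S_0^\beta}$ is $D_\alpha(p\|q)$, and it is attained only by the vector $b^*$ with
\begin{equation}
b_0^* = \frac{1}{1 + \sum_{i=1}^m \gamma_i}, \qquad b_i^* = \gamma_i \, b_0^* \quad (i \ge 1).
\label{eq:bstar}
\end{equation}
\item With $\set{J} \triangleq \{i \ge 1 : b_i^* > 0\}$,
\begin{equation}
\Gamma = \frac{1 - \sum_{i \in \set{J}} p_i}{1 - \sum_{i \in \set{J}} 1/o_i},
\label{eq:Gamma}
\end{equation}
where the numerator and the denominator are positive.
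\end{enumerate}
\end{Theorem}

In \cite{BLP}, $\Gamma$ is defined by \eqref{eq:Gamma} from a given maximizer, so Theorem~\ref{thm:cash} contains all three claims of \cite[Theorem~10]{BLP}.
Because \eqref{eq:q} does not involve $\beta$, it also shows that the set of horses backed is the same for all nonzero $\beta < 1$, in agreement with \cite{LongCRRA}.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying all odds by $\lambda > 0$ multiplies $S$ and $c$ by $\lambda$ and changes neither $r$ nor $g$, so it adds $\log \lambda$ to both sides of \eqref{eq:main}.
It also multiplies $Z$ by $\lambda^{\alpha-1}$, and $\alpha \ne 1$.
We may therefore assume that $Z = 1$.
Then $p_i \, o_i^\beta = g_i^{1-\beta}$ by \eqref{eq:alpha} and \eqref{eq:zg}, and
\begin{IEEEeqnarray}{rCcCl}
U_\beta &=& \frac{1}{\beta} \log \sum_i g_i^{1-\beta} \, b_i^\beta &=& -D_{1-\beta}(g\|b),\IEEEeqnarraynumspace\\
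D_\alpha(p\|r) &=& \frac{1}{\alpha-1} \log \bigl(c^{1-\alpha} Z\bigr) &=& -\log c.
\end{IEEEeqnarray}
This is \eqref{eq:main}.
By Lemma~\ref{lem:pos}, its right side is largest exactly when $b = g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
The function $t \mapsto (t^\beta - 1)/\beta$ is strictly concave, so for $t \ge 0$ it lies below its tangent $t - 1$ and meets it only at $t = 1$.
(At $t = 0$ its value is $-1/\beta < -1$ or $-\infty$.)
Take $t = v_i/u_i$, multiply by $u_i$, and sum over the $i$ with $u_i > 0$:
\begin{equation}
\frac{1}{\beta} \biggl[\sum_{i} u_i^{1-\beta} \, v_i^\beta - 1\biggr] \le \sum_{i} (v_i - u_i) \le 0.
\end{equation}
The left side is thus negative unless $v_i = u_i$ for all these $i$, that is, unless $v = u$, in which case it is zero.
It has the same sign as $-D_{1-\beta}(u\|v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
Multiplying all odds by $\lambda > 0$ changes none of $r_X$, $g_{X|Y}$, and $g_Y$, adds $\log \lambda$ to both sides of \eqref{eq:side}, and multiplies $N$ by $\lambda^\beta$.
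We may therefore assume that $N = 1$.
Then $p(x,y) \, o(x)^\beta = g(y) \, g(x|y)^{1-\beta}$ by \eqref{eq:gxy} and \eqref{eq:gy}, so
\begin{equation}
\E{\tilde{S}^\beta} = \sum_{x,y} \bigl[g(x|y) \, g(y)\bigr]^{1-\beta} \bigl[b(x|y) \, g(y)\bigr]^\beta,
\end{equation}
where the sum is over the pairs with $p(x,y) > 0$, or equivalently $g(x|y) > 0$.
Hence the left side of \eqref{eq:side} equals the last term on the right.
The other two terms cancel, because \eqref{eq:condrenyi} and $1/\alpha = 1 - \beta$ give
\begin{equation}
D_\alpha(p_{X|Y}\|r_X|p_Y) = \frac{\alpha}{\alpha-1} \log \bigl(c^{\frac{1-\alpha}{\alpha}} N\bigr) = -\log c.
\end{equation}
Since every $g(y)$ is positive, Lemma~\ref{lem:pos} shows that \eqref{eq:side} is largest exactly when $b_{X|Y} = g_{X|Y}$.
\end{proof}

\appendix

\begin{proof}[Proof of Theorem~\ref{thm:cash}]
The sum of the numbers \eqref{eq:q} is continuous in $\Gamma$, equals $1/c > 1$ for small $\Gamma$, and is at most one for $\Gamma = 1$.
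A suitable $\Gamma$ therefore exists.
Because $\sum_i q_i < \sum_i 1/o_i$, some horse $j$ satisfies $p_j o_j < \Gamma$.

Given a strategy $b$, let $w_i \triangleq b_0 + b_i o_i$ and
\begin{equation}
\sigma \triangleq \sum_{i=1}^m q_i w_i = b_0 + \sum_{i=1}^m b_i \, o_i q_i.
\end{equation}
Since $0 < o_i q_i \le 1$, we have $0 < \sigma \le 1$, and $\sigma = 1$ if and only if
\begin{equation}
b_i = 0 \quad \text{whenever } p_i o_i < \Gamma.
\label{eq:condA}
\end{equation}
At the fair odds $1/q_i$, staking the fractions $q_i w_i/\sigma$, which sum to one, multiplies the fortune by $S_0/\sigma$.
Theorem~\ref{thm:main}, applied to these odds, gives
\begin{equation}
\frac{1}{\beta} \log \E{S_0^\beta} \le \log \sigma + D_\alpha(p\|q) \le D_\alpha(p\|q).
\label{eq:bound}
\end{equation}
The second inequality is tight if and only if \eqref{eq:condA} holds.
The first is tight if and only if $q_i w_i$ is proportional to $p_i^\alpha q_i^{1-\alpha}$.
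Since $(p_i/q_i)^\alpha = \max\{p_i o_i, \Gamma\}^\alpha = \Gamma^\alpha (1 + \gamma_i o_i)$, this means that for some $\kappa > 0$,
\begin{equation}
b_0 + b_i o_i = \kappa \, (1 + \gamma_i o_i), \quad i \in \{1,\ldots,m\}.
\label{eq:condB}
\end{equation}

The vector $b^*$ satisfies \eqref{eq:condA} and \eqref{eq:condB} with $\kappa = b_0^*$.
Conversely, let $b$ satisfy both.
Then $b_j = \gamma_j = 0$, so \eqref{eq:condB} at $i = j$ gives $\kappa = b_0$.
Hence $b_i = \gamma_i b_0$ for all $i \ge 1$, and $b = b^*$ because its components sum to one.
This proves the first claim.

By \eqref{eq:gamma} and \eqref{eq:bstar}, $\set{J} = \{i : p_i o_i > \Gamma\}$.
Thus $q_i = 1/o_i$ for $i \in \set{J}$ and $q_i = p_i/\Gamma$ otherwise, and $\sum_i q_i = 1$ reads
\begin{equation}
1 - \sum_{i \in \set{J}} \frac{1}{o_i} = \frac{1}{\Gamma} \biggl[1 - \sum_{i \in \set{J}} p_i\biggr].
\end{equation}
The right side is positive because $j \notin \set{J}$, which proves the second claim.
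\end{proof}

\end{document}
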